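# The Sharp Moment Threshold of MUSIC with Toeplitz Rectification for Large Arrays

Claude

*Autonomous unpublished manuscript*

*Abstract*—Vallet and Loubaton proved that MUSIC applied to the Toeplitz rectified sample correlation matrix (R-MUSIC) is consistent and asymptotically normal for Gaussian noise and uncorrelated sources, when the numbers $M$ of sensors and $N$ of samples are proportional. We determine the moment threshold for these conclusions when the noise entries are independent. For $N\asymp M$, R-MUSIC has error $o(1/M)$ for every centered noise law with a finite $p$-th moment if and only if $p>3/2$. A finite variance suffices for the central limit theorem, with the same asymptotic variance as in Gaussian noise. For a tail index $\alpha\in(3/2,2)$, the error has order $M^{3/\alpha-3}(\log M)^{1/\alpha}$ and an explicit stable limit. For $1<\alpha\le 3/2$, the deepest minimum of the cost function misses every source. The results hold more generally for $N\asymp M^\beta$, with threshold $(2+\beta)/(1+\beta)$. They cover closely spaced uncorrelated sources, as well as widely spaced sources with arbitrary correlation.

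*Index Terms*—DoA estimation, Large arrays, Toeplitz rectification, Impulsive noise, Stable laws

## I. INTRODUCTION

A uniform linear array of $M$ sensors, observing $K$ narrowband sources with Directions of Arrival (DoA) $\theta_1,\dots,\theta_K$, delivers the snapshots

$$y_n=\sum_{k=1}^K a(\theta_k)s_{kn}+v_n,\qquad a(\theta)=\frac1{\sqrt M}\big[1,e^{\mathrm i\theta},\dots,e^{\mathrm i(M-1)\theta}\big]^T,$$

for $n=1,\dots,N$. MUSIC estimates the DoA from the eigenvectors of the Sample Correlation Matrix (SCM) $\hat R=N^{-1}\sum_n y_ny_n^*$. When $M$ is comparable to $N$, these eigenvectors are inconsistent. One can then correct the cost function, as G-MUSIC does [2], [3]. One can also correct the SCM by averaging it along its diagonals [4], which gives R-MUSIC.

The closest earlier work is that of Vallet and Loubaton [1]. For Gaussian noise, asymptotically uncorrelated sources and $M/N\to c>0$, they showed that the rectified SCM is consistent in spectral norm. They deduced that the R-MUSIC estimates are $M$-consistent, meaning that their error is $o(1/M)$, and proved a Gaussian limit at scale $M^{-3/2}$. Other spectral norm bounds for Gaussian data appear in [5], [6]. Kabanava and Rauhut [7] treat distributions with convex concentration, which have sub-Gaussian tails, and raise in their Remark 1 the question of heavier tails, such as four moments. The effect of diagonal averaging on correlated sources was examined earlier in [8], [9].

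Impulsive noise is usually handled by abandoning the SCM, for instance in favor of fractional moments [10]. For large arrays, robust scatter estimators are analyzed in [11] under moments of order greater than eight, and elliptical noise is considered in [12], [13]. The SCM is indeed fragile. If $N\asymp M$ and the noise entries have tail index $\alpha<4$, a single entry creates an eigenvalue of order $M^{4/\alpha-1}$, and the leading noise eigenvectors concentrate on individual sensors (see [14] for real data).

This paper shows that R-MUSIC, without modification, tolerates much heavier tails, and finds where it stops working. Rectification sends all squares $|v_{in}|^2$ to a multiple of the identity, which does not affect eigenvectors. What remains consists of about $NM^2$ products of *independent* entries, with typical weight $1/(NM)$. Comparing $(NM^2)^{1/\alpha}$ with $NM$ suggests the exponent $3/2$ when $N\asymp M$. The converse requires more than a lower bound on a norm, because an eigenvector dominated by noise could still have its largest Fourier peak at a source. We prove that this does not happen.

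The advantage of lagged products over squares, and their logarithmic normalization, are known in time series from Davis and Resnick [15]. Biswas and Sen [16] obtained the limiting spectrum of heavy-tailed Toeplitz matrices with independent diagonals, whereas our diagonals are dependent. We take from [1] the linearization of the DoA estimates, and from [1], [5] the use of the symbol to bound the norm. The converse combines two classical tools: Riesz products [17] and the reduction of Toeplitz to Cauchy-like matrices [18].

Section II gives the assumptions and Section III studies the rectified SCM. Section IV contains the threshold and the two limit laws, which Section V makes explicit for widely spaced sources. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $(e_i)$ is the canonical basis. Eigenvalues are ordered decreasingly. Differences of angles are taken in $(-\pi,\pi]$. Integrals in $\theta$, and the norms $\|f\|_q$ of functions, refer to $d\theta/2\pi$. A variable $v$ is *circular* if $e^{\mathrm i\phi}v$ has the law of $v$ for every $\phi$. The positive constants $c,C$ do not depend on $M$ and may change between lines, and $M$ is always taken large enough.

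## II. MODELS AND ASSUMPTIONS

Write $Y=AS+V$, with $A=[a(\theta_1),\dots,a(\theta_K)]$, $S=(s_{kn})$ and $V=(v_{in})$. The number $K$ is fixed, while $S$ and the DoA may depend on $M$. We let $M\to\infty$ with $N\asymp M^\beta$ for a fixed $\beta>0$, and set

$$p_*=\frac{2+\beta}{1+\beta},\qquad r_p=\frac{(NM^2)^{1/p}}{NM}\quad(p\le2),\qquad r_p=N^{-1/2}\quad(p\ge2).$$

Thus $r_p\asymp M^{(1+\beta)(p_*/p-1)}$ for $p\le2$. The regime of [1] has $\beta=1$ and $p_*=3/2$.

Let $P=SS^*/N$, $\gamma_k=P_{kk}$, $\Gamma=\operatorname{diag}(\gamma_k)$ and $D_{kl}=M|\theta_k-\theta_l|$. The interaction between sources is measured by

$$\epsilon_M=\max_{k\ne l}|P_{kl}|\frac{\sqrt{\log(2+D_{kl})}}{1+D_{kl}},$$

with $\epsilon_M=0$ if $K=1$.

**Assumption 1** (Sources)**.** *The matrix $S$ is deterministic, $c\le\gamma_k\le C$, $D_{kl}\ge c$ for $k\ne l$, and $\epsilon_M\to0$.*

**Remark 1.** *For fixed distinct DoA, $\epsilon_M=O(\sqrt{\log M}/M)$ whatever the correlations, even if $P$ has rank one. For closely spaced DoA, the conditional model of [1] gives $\epsilon_M=o(N^{-1/4})$. Random signals that are independent of $V$ and satisfy the hypotheses almost surely, as in the unconditional model of [1], are covered by conditioning.*

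We use three noise models.

**Assumption 2** (Moment of order $p>1$)**.** *The $v_{in}$ are independent and centered, and $\mathbb E|v_{in}|^p\le C$. Their laws may differ.*

**Assumption 3** (Finite variance)**.** *The $v_{in}$ are independent copies of a fixed variable $v$ with $\mathbb Ev=\mathbb Ev^2=0$ and $\mathbb E|v|^2=\sigma^2\in(0,\infty)$.*

**Assumption 4** (Tail index $\alpha$)**.** *The $v_{in}$ are independent copies of a fixed circular variable $v$ with $\mathbb P(|v|>x)\sim\kappa x^{-\alpha}$ as $x\to\infty$, where $\kappa>0$ and $1<\alpha<2$.*

Assumption 4 includes isotropic $\alpha$-stable noise, and implies Assumption 2 for every $p\in(1,\alpha)$.

## III. THE RECTIFIED SCM

Let $\pi_{\mathcal T}$ replace each entry of a matrix by the average along its diagonal. This is the orthogonal projection onto Toeplitz matrices. Define

$$\tilde R=\pi_{\mathcal T}(\hat R),\qquad \hat\sigma^2=\frac{\|V\|_F^2}{NM},\qquad E=\tilde R-A\Gamma A^*-\hat\sigma^2I.$$

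The scalar $\hat\sigma^2$ may diverge, but it has no effect on R-MUSIC. The following bound is proved in Appendix A.

**Theorem 1.** *If the $\gamma_k$ are bounded and Assumption 2 holds, then*

$$\big(\mathbb E\|E\|^p\big)^{1/p}\le C\big(\epsilon_M+r_p\log^{3/2}M\big).$$

*If moreover $\epsilon_M\to0$, then $\|E\|\to0$ in probability when $p>p_*$, and almost surely when $p>\max(2,2/\beta)$.*

For Gaussian noise $\hat\sigma^2\to\sigma^2$ almost surely, so this contains [1, Th. 1].

## IV. R-MUSIC UNDER HEAVY-TAILED NOISE

### A. Consistency of R-MUSIC

Let $\Pi$ be the orthogonal projection onto $\ker A^*$, and let $\tilde\Pi$ be the one associated with the $M-K$ smallest eigenvalues of $\tilde R$. The R-MUSIC estimates $\tilde\theta_1,\dots,\tilde\theta_K$ are the $K$ deepest local minima on the circle of

$$\tilde\eta(\theta)=\|\tilde\Pi a(\theta)\|^2.$$

Ties, or a shortage of minima, are resolved arbitrarily. No prior localization of the sources is used. The next result is proved in Appendix B.

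**Theorem 2.** *Under Assumptions 1 and 2 with $p>p_*$, the estimates can be labelled so that*

$$\|\tilde\Pi-\Pi\|+\max_kM|\tilde\theta_k-\theta_k|=O_{\mathbb P}\big(\epsilon_M+r_p\log^{3/2}M\big)=o_{\mathbb P}(1).$$

*The left side tends to zero almost surely if $p>\max(2,2/\beta)$.*

### B. Breakdown at and below the threshold

We say that R-MUSIC *breaks down* if, for every fixed $x>0$,

$$\frac{\max_k\max_{|\theta-\theta_k|\le x/M}\,(1-\tilde\eta(\theta))}{\max_\theta\,(1-\tilde\eta(\theta))}\xrightarrow{\ \mathbb P\ }0.\tag{1}$$

In that case $\tilde\eta(\theta_k)\to1$ in probability, so the estimated signal subspace becomes orthogonal to every source steering vector. Moreover, every global minimizer $\theta^\circ$ of $\tilde\eta$ satisfies $M\min_k|\theta^\circ-\theta_k|\to\infty$ in probability. One of the estimates is such a minimizer, so no labelling is $M$-consistent.

**Theorem 3.** *Let Assumption 1 hold.*

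1. *Under Assumption 4 with $\alpha\le p_*$, R-MUSIC breaks down.*
2. *There is a circular law with $\mathbb E|v|^{p_*}<\infty$ such that, for i.i.d. noise with this law, R-MUSIC breaks down along a subsequence.*

The proof is in Appendix C. Theorems 2 and 3 together show that **a finite $p$-th moment guarantees $M$-consistency in probability if and only if $p>p_*$**.

### C. Asymptotic normality under a finite variance

As in [1], let $G$ be the pseudo-inverse of $A\Gamma A^*$, and put

$$d_k=\frac{\Pi a'(\theta_k)}{M},\qquad g_k=Ga(\theta_k),\qquad T_k=\tfrac12\pi_{\mathcal T}(g_kd_k^*+d_kg_k^*),$$

$$\Delta_k=\frac{\operatorname{Tr}\big(A(P-\Gamma)A^*T_k\big)}{M\|d_k\|^2},\qquad
\rho_k^2=\frac{\sigma^4\|T_k\|_F^2+2\sigma^2N^{-1}\|T_kAS\|_F^2}{\|d_k\|^4}.$$

**Theorem 4.** *Under Assumptions 1 and 3, if $\epsilon_M=o(N^{-1/4})$, then $\rho_k\asymp1$ and*

$$\frac{M\sqrt N\,(\tilde\theta_k-\theta_k-\Delta_k)}{\rho_k}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

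Although R-MUSIC is built on second-order statistics, no fourth moment is needed. The reason is that $T_k$ has a zero diagonal.

### D. Stable fluctuations under an infinite variance

Write $\mathsf\Gamma$ for Euler's function, and set

$$b_\alpha=r_\alpha(\log N)^{1/\alpha},\qquad c_\alpha=\frac{\mathsf\Gamma(1-\alpha/2)}{\mathsf\Gamma(1+\alpha/2)},\qquad
\omega_k^\alpha=\frac{\kappa^2c_\alpha M^{\alpha-2}}{\|d_k\|^{2\alpha}}\sum_{i<j}\big|[T_k]_{ij}\big|^\alpha.$$

**Theorem 5.** *Under Assumptions 1 and 4, if $\alpha>p_*$ and $\epsilon_M=o(N^{-1/4})$, then $\omega_k\asymp1$ and*

$$\frac{M(\tilde\theta_k-\theta_k-\Delta_k)}{b_\alpha\,\omega_k}\xrightarrow{\ \mathcal D\ }\mathcal S_\alpha,$$

*where $\mathcal S_\alpha$ has characteristic function $e^{-|t|^\alpha}$.*

Theorems 4 and 5 are proved in Appendix D. By Remark 1, both apply to closely spaced uncorrelated sources.

## V. THE WIDELY SPACED DOA SCENARIO

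For fixed DoA, the source correlations disappear from both limit laws.

**Corollary 1.** *Let the DoA be fixed and distinct, let $c\le\gamma_k\le C$, and let $\beta<2$. For arbitrary source correlations, Theorems 4 and 5 hold with $\Delta_k$ replaced by $0$, and*

$$\rho_k^2=\frac{6\sigma^2(\gamma_k+\sigma^2)}{\gamma_k^2}+o(1),\qquad
\omega_k^\alpha=\frac{\kappa^2c_\alpha\,(6/\gamma_k)^\alpha}{(\alpha+1)(\alpha+2)}+o(1).$$

The proof ends Appendix D. After multiplication by $\lim M/N$, the first constant is the variance found in [1] for Gaussian noise and uncorrelated sources. For $N\asymp M$, the results are summarized below.

| Noise | DoA error | Behavior |
|---|---|---|
| Finite variance | order $M^{-3/2}$ | Gaussian limit |
| $3/2<\alpha<2$ | order $M^{3/\alpha-3}(\log M)^{1/\alpha}$ | $\alpha$-stable limit |
| $1<\alpha\le3/2$ | $\gg M^{-1}$ for the deepest minimum | Breakdown |

## VI. CONCLUSION

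In the proportional regime, R-MUSIC has moment threshold exactly $3/2$, and its Gaussian limit theorem holds with a finite variance. Between these exponents, power tails produce stable fluctuations. Widely spaced sources may be fully coherent. The proofs use independence across sensors, so they do not cover elliptical noise with an impulse common to the whole array. Theorem 3 concerns R-MUSIC itself, and does not exclude consistent estimation by other methods.

## APPENDIX A: PROOF OF THEOREM 1

### A. Preliminary results

For $x\in\mathbb C^M$, put $\hat x(\theta)=\sqrt M\,a(\theta)^*x$ and $[x]=\max_\theta|a(\theta)^*x|$. For a Toeplitz matrix $B=(b_{i-j})$, define

$$f_B(\theta)=\sum_{|m|<M}b_me^{-\mathrm im\theta},\qquad \|B\|_\star=\sqrt M\,\|f_B\|_2.$$

The polynomial $\widehat{Bx}$ is obtained by keeping $M$ consecutive Fourier coefficients of $f_B\hat x$. Parseval's identity gives

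$$\|B\|\le\|f_B\|_\infty,\qquad \|B\|_F\le\|B\|_\star,\qquad \|Bx\|\le\|B\|_\star[x].\tag{2}$$

The following inequalities are standard.

**Lemma 1.** *Let $\xi_i$ be independent centered complex variables and $\varepsilon_i$ independent random signs, independent of the $\xi_i$. Let $p\ge1$ and $\bar p=\min(p,2)$.*

1. *For coefficients $x_{ij}$ in a normed space,*
$$\mathbb E\Big\|\sum_{i\ne j}\xi_i\bar\xi_jx_{ij}\Big\|^p\le16^p\max_{\mathcal I}\mathbb E\Big\|\sum_{i\in\mathcal I,\,j\notin\mathcal I}\varepsilon_i\varepsilon_j\xi_i\bar\xi_jx_{ij}\Big\|^p.$$
2. *For scalars $x_{ij}$ and $q\ge2$, $\ \mathbb E|\sum_{i<j}\varepsilon_i\varepsilon_jx_{ij}|^q\le q^q(\sum_{i<j}|x_{ij}|^2)^{q/2}$.*
3. *For $x_i$ in a Hilbert space, $\ \mathbb E\|\sum\xi_ix_i\|^p\le C_p\,\mathbb E(\sum|\xi_i|^2\|x_i\|^2)^{p/2}$.*
4. *For weights $w_i\ge0$ and arbitrary variables $\zeta_i$, $\ \mathbb E(\sum w_i^2|\zeta_i|^2)^{p/2}\le(\sum w_i^{\bar p})^{p/\bar p}\max_i\mathbb E|\zeta_i|^p$.*

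*Proof.* The sum over $i\ne j$ is four times the average, over all subsets $\mathcal I$, of the sum over $i\in\mathcal I$, $j\notin\mathcal I$. Jensen's inequality and conditional symmetrization of each of the two groups prove 1). Item 2) is Bonami's inequality, and 3) follows from symmetrization and the Khintchine–Kahane inequality [19]. Item 4) is subadditivity of $t^{p/2}$ for $p\le2$, and Minkowski's inequality for $p\ge2$. □

### B. The proof

Decompose $E=E_0+X+W$, where

$$E_0=\pi_{\mathcal T}\big(A(P-\Gamma)A^*\big),\quad X=\frac{\pi_{\mathcal T}(ASV^*+VS^*A^*)}N,\quad W=\frac{\pi_{\mathcal T}(VV^*)}N-\hat\sigma^2I.$$

*Source term.* By summing a geometric series, the average of $a(\theta_k)a(\theta_l)^*$ along a diagonal of length $j$ has modulus at most $M^{-1}\min(1,\pi M/(jD_{kl}))$. Hence

$$\big\|\pi_{\mathcal T}(a(\theta_k)a(\theta_l)^*)\big\|_F^2\le\frac2{M^2}\sum_{j=1}^Mj\min\Big(1,\frac{\pi M}{jD_{kl}}\Big)^2\le C\frac{\log(2+D_{kl})}{(1+D_{kl})^2},$$

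and $\|E_0\|_F\le C\epsilon_M$.

*Cross term.* We have $X=\sum_k(X_k+X_k^*)$, with $X_k=N^{-1}\sum_{i,n}v_{in}\bar s_{kn}\pi_{\mathcal T}(e_ia(\theta_k)^*)$. Here

$$\|\pi_{\mathcal T}(e_ia(\theta_k)^*)\|_\star^2=\sum_{j=1}^M\frac1{(M-|i-j|)^2}\le\frac2i+\frac2{M+1-i},$$

and $\sum_n|s_{kn}|^{\bar p}\le CN$. Since $\|\cdot\|_\star$ is a Hilbert norm, items 3) and 4) of Lemma 1 yield

$$\big(\mathbb E\|X\|_\star^p\big)^{1/p}\le C\Big(N^{1-\bar p}\sum_{i\le M}i^{-\bar p/2}\Big)^{1/\bar p}\le CM^{1/2-1/\bar p}\,r_p\log M.\tag{3}$$

*Noise term.* From now on, write

$$f(\theta)=f_W(\theta)=\sum_n\sum_{i\ne j}\frac{v_{in}\bar v_{jn}e^{-\mathrm i(i-j)\theta}}{N(M-|i-j|)},\qquad
Q=\sum_n\sum_{i\ne j}\frac{|v_{in}v_{jn}|^2}{N^2(M-|i-j|)^2}.$$

For $i\ne j$, independence gives $\mathbb E|v_{in}v_{jn}|^p\le C$. By item 4),

$$\big(\mathbb EQ^{p/2}\big)^{1/p}\le C\Big(N^{1-\bar p}\sum_{l<M}l^{1-\bar p}\Big)^{1/\bar p}\le
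\begin{cases}Cr_p,&p<2,\\ Cr_p\sqrt{\log M},&p\ge2.\end{cases}\tag{4}$$

Choose an even integer $q\asymp\log M$ with $q\ge p$. If $h$ is a trigonometric polynomial of degree less than $M$, then $h^{q/2}$ has at most $qM$ coefficients. The Cauchy–Schwarz inequality therefore gives $\|h\|_\infty\le(qM)^{1/q}\|h\|_q\le C\|h\|_q$.

Apply item 1) to $f$, with the supremum norm and indices $(i,n)$. By item 2), each randomized polynomial $h$ on the right side satisfies $\mathbb E_\varepsilon\|h\|_q^q\le q^qQ^{q/2}$. Consequently,

$$\mathbb E\|W\|^p\le\mathbb E\|f\|_\infty^p\le Cq^p\,\mathbb EQ^{p/2}.$$

Together with (2)–(4), this proves the moment bound and the convergence in probability. If $p>\max(2,2/\beta)$, then $\mathbb E\|X+W\|^p$ is summable in $M$, and the Borel–Cantelli lemma applies. □

## APPENDIX B: PROOF OF THEOREM 2

### A. Preliminary results

Let $\eta(\theta)=\|\Pi a(\theta)\|^2$. Assumption 1 is in force throughout this appendix.

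**Lemma 2.** *We have $A^*A\succeq cI$ and $\|d_k\|\ge c$. For each $x_0>0$, the function $\eta$ is bounded below by a positive constant on $\{\theta:\min_kM|\theta-\theta_k|\ge x_0\}$. Moreover,*

$$[T_k]_{ii}=0,\qquad |[T_k]_{ij}|\le C/M,\qquad \|T_k\|_F\ge c.\tag{5}$$

*Proof.* Append to the columns of $A$ either $a'(\theta_k)/M$, or $a(\theta)$ with $\theta=\theta_M$ in the stated set. Every subsequence has a further subsequence along which all differences of the angles, multiplied by $M$, converge in $[-\infty,\infty]$. Group the angles whose scaled differences stay bounded.

Inner products between groups tend to zero by Abel summation. Within a group they are Riemann sums, and the limit is the Gram matrix in $L^2[0,1]$ of exponentials $e^{\mathrm ixt}$ with distinct $x$, possibly with one function $\mathrm ite^{\mathrm ixt}$. These functions are linearly independent. The smallest eigenvalue of the full Gram matrix is thus bounded away from zero, which proves the first three assertions.

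It follows that $d_k$ and $g_k=A(A^*A)^{-1}\Gamma^{-1}e_k$ are combinations, with bounded coefficients, of the $a(\theta_l)$ and $a'(\theta_k)/M$. Their entries are $O(M^{-1/2})$, which bounds those of $T_k$. The diagonal of $T_k$ is constant and $\operatorname{Tr}T_k=\operatorname{Re}(d_k^*g_k)=0$, so it vanishes.

Finally, $H=M^{-1}(aa^*)'(\theta_k)$ is Hermitian and Toeplitz, $\|H\|_F\le2$, and

$$\operatorname{Tr}(HT_k)=\operatorname{Re}(d_k^*Hg_k)=\|d_k\|^2/\gamma_k\ge c.$$

This bounds $\|T_k\|_F$ from below. □

**Lemma 3.** *If $\|E\|$ is below a sufficiently small constant, then $\|\tilde\Pi-\Pi\|\le C\|E\|$, and the estimates can be labelled so that $M|\tilde\theta_k-\theta_k|\le C\|E\|$ and*

$$M(\tilde\theta_k-\theta_k-\Delta_k)=\frac{\operatorname{Tr}((X+W)T_k)}{\|d_k\|^2}+O(\|E\|^2).\tag{6}$$

*Proof.* The nonzero eigenvalues of $A\Gamma A^*$ lie in $[c,C]$. Expanding the resolvent of $A\Gamma A^*+E$ on a small fixed circle around zero gives

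$$\tilde\Pi=\Pi-\Pi EG-GE\Pi+O(\|E\|^2).$$

Put $\varphi(x)=\eta(\theta_k+x/M)$ and $\tilde\varphi(x)=\tilde\eta(\theta_k+x/M)$. Since $\|a^{(j)}\|\le M^j$, we have $|\tilde\varphi^{(j)}-\varphi^{(j)}|\le C\|E\|$ for $j\le2$, and $|\tilde\varphi'''|\le8$. Also $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=2\|d_k\|^2$.

Fix a small $x_0>0$, so that the intervals $|\theta-\theta_k|\le x_0/M$ are disjoint and $\tilde\varphi''\ge\|d_k\|^2$ on $[-x_0,x_0]$ when $\|E\|$ is small. Outside the interiors of these intervals, $\tilde\eta\ge c$ by Lemma 2, while $\tilde\eta(\theta_k)\le C\|E\|$. Each interval therefore contains exactly one local minimum, and these are the $K$ deepest.

The corresponding minimizer $\tilde x$ of $\tilde\varphi$ satisfies $|\tilde x|\le C|\tilde\varphi'(0)|\le C\|E\|$. Taylor's formula then gives $\tilde x=-\tilde\varphi'(0)/(2\|d_k\|^2)+O(\|E\|^2)$. Since $E$ is Toeplitz,

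$$\tilde\varphi'(0)=-2\operatorname{Re}(d_k^*Eg_k)+O(\|E\|^2)=-2\operatorname{Tr}(ET_k)+O(\|E\|^2).$$

As $\operatorname{Tr}(E_0T_k)=M\|d_k\|^2\Delta_k$, this proves (6). □

### B. The proof

By Theorem 1, the hypothesis of Lemma 3 holds with probability tending to one. If $p>\max(2,2/\beta)$, it holds almost surely for all large $M$. The two bounds by $C\|E\|$ now give Theorem 2. □

## APPENDIX C: PROOF OF THEOREM 3

### A. Preliminary results

The first lemma is deterministic. It shows that the rows of a fixed power of a Toeplitz matrix, in the Fourier basis, have average $\ell^1$ norm involving only one logarithm, whatever the power.

**Lemma 4.** *Let $W=(w_{i-j})$ be a Hermitian Toeplitz matrix with symbol $f=f_W$, and fix an integer $q\ge1$. Set $F=\|f\|_{2q+2}$ and*

$$\Lambda(\theta)=\sum_{l=0}^{M-1}\big|a(\theta)^*W^qa(\theta+2\pi l/M)\big|.$$

*Then $\int\|W^ja(\theta)\|^2\le C_qF^{2j}$ for $0\le j\le q$, and $\int\Lambda\le C_qF^q\log M$.*

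*Proof.* By M. Riesz's theorem [17], restricting Fourier coefficients to an interval is bounded on $L^s$ for $1<s<\infty$, uniformly in the interval. Apply this and Hölder's inequality $j$ times, passing from $L^{2q+2}$ to $L^{(2q+2)/(j+1)}\subset L^2$. This gives

$$\|W^jx\|\le CF^j\|\hat x\|_{2q+2},\qquad 0\le j\le q.\tag{7}$$

Taking $x=e_1,\dots,e_M$ gives $\|W^j\|_F^2\le CMF^{2j}$. The first assertion follows because $\int aa^*=I/M$.

Fix $\theta$, and put $\chi=e^{-\mathrm iM\theta}$ and $U=\sum_{i<M}e_{i+1}e_i^*+\chi e_1e_M^*$. This unitary matrix has orthonormal eigenvectors $a_l=a(\theta+2\pi l/M)$, with eigenvalues $z_l=e^{-\mathrm i(\theta+2\pi l/M)}$. Direct calculation gives $UW-WU=e_1x^*+ye_M^*$, where $x_M=y_1=0$ and

$$x_i=\bar\chi w_{i-M}-w_i\quad(i<M),\qquad y_i=w_{i-1-M}-\chi w_{i-1}\quad(i>1).$$

Each of $x,y$ combines two blocks of consecutive coefficients of $f$. Riesz's theorem thus gives $\|\hat x\|_{2q+2}+\|\hat y\|_{2q+2}\le CF$. By (7),

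$$UW^q-W^qU=\sum_{j=0}^{q-1}W^j(e_1x^*+ye_M^*)W^{q-1-j}$$

is a sum of $2q$ matrices $\xi\zeta^*$ with $\|\xi\|\|\zeta\|\le CF^q$. Its $(l,m)$ entry in the basis $(a_l)$ is $(z_l-z_m)a_l^*W^qa_m$.

The symmetric matrix with entries $|z_l-z_m|^{-1}\mathbf 1_{l\ne m}$ has row sums, and hence norm, at most $CM\log M$. Therefore

$$\sum_{l\ne m}|a_l^*W^qa_m|\le CF^qM\log M.$$

The terms with $l=m$ contribute at most $\sqrt M\|W^q\|_F\le CF^qM$. Thus $\sum_l\Lambda(\theta+2\pi l/M)\le CF^qM\log M$, and it remains to integrate over $\theta$. □

**Lemma 5.** *Under Assumption 4, let $\zeta,\zeta'$ be independent copies of $|v|$. For all $z,\tau_1,\tau_2>0$,*

$$\mathbb P(\zeta\zeta'>z,\ \zeta\le\tau_1,\ \zeta'\le\tau_2)\le Cz^{-\alpha}\big(1+\log_+(\tau_1\tau_2/z)\big),\tag{8}$$

$$\mathbb P(\zeta\zeta'>z)\le Cz^{-\alpha}\log(2+z).\tag{9}$$

*If $\xi,\xi'$ are any i.i.d. real variables with $\mathbb P(\xi>y)\ge wy^{-\alpha}$ for all $y\ge1$, where $w>0$, then for $z\ge1$,*

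$$\mathbb P(\xi\xi'>z,\ \xi>1,\ \xi'>1)\ge w^2z^{-\alpha}(1+\alpha\log z).\tag{10}$$

*The last statement also holds with both probability inequalities reversed.*

*Proof.* The event in (8) forces $z/\tau_2<\zeta\le\tau_1$. Cover this range by intervals $(y,2y]$. Each contributes at most $\mathbb P(\zeta>y)\mathbb P(\zeta'>z/2y)\le Cz^{-\alpha}$. For (9), take $\tau_1=\tau_2=z$ and add $2\mathbb P(\zeta>z)$.

In (10), once one factor is fixed, the event is a tail event for the other at a level at least one. We may thus replace the two laws in turn by the measure $w\alpha y^{-\alpha-1}dy$ on $(1,\infty)$, and integrate. □

### B. A criterion for breakdown

**Proposition 1.** *Let the noise be i.i.d. and circular, and let the $\gamma_k$ be bounded. Suppose that, along a sequence of values of $M$, there are $\ell=\ell_M\to\infty$ and constants $\delta,c_0>0$ such that*

$$Q^{1/2}=O_{\mathbb P}(\ell/\log^\delta M),\qquad \|X\|_\star=o_{\mathbb P}(\ell),\tag{11}$$

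$$N\,\mathbb P\Big(\max_{i<j}|v_{i1}v_{j1}|\ge\frac{NM\ell}{\log M}\Big)\ge c_0\log M.\tag{12}$$

*Then (1) holds along that sequence.*

*Proof.* *Step 1: the symbol is typically small.* Multiplying the $v_{in}$ by independent signs preserves their law and leaves $Q$ unchanged. Item 2) of Lemma 1 gives $\mathbb E(\|f\|_s/Q^{1/2})^s\le C_s$, with the convention $0/0=0$. Hence, for every fixed $s\ge2$,

$$\|f\|_s=O_{\mathbb P}(\ell/\log^\delta M).\tag{13}$$

*Step 2: $W$ has $K$ eigenvalues of order at least $\ell$.* Put $c_1=\min(c_0/2,1/4)$ and $L=\lfloor c_1\log M\rfloor$, so that $5^L\le M^{1/2}$ and $2^L\le M^{1/4}$. Mark a column of $V$ if its two largest moduli have product at least $NM\ell/\log M$. By (12) and Chebyshev's inequality, there are at least $L$ marked columns with probability tending to one.

In each of the first $L$ marked columns $n_1,\dots,n_L$, select the two entries of largest modulus, breaking ties at random. Let $i_t>j_t$ be their positions, and write

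$$m_t=i_t-j_t,\qquad v_{i_tn_t}\bar v_{j_tn_t}=x_te^{\mathrm i\phi_t},\qquad x_t\ge NM\ell/\log M.$$

Given the ordered moduli of every column, the selected pairs of positions are independent and uniform. Each $m_t$ thus takes any given value with probability at most $2/M$. Outside an event of probability at most $2\cdot5^L/M\to0$, no nontrivial combination of the $m_t$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes. The Riesz product

$$\mu(\theta)=\prod_{t=1}^L\big(1+\cos(m_t\theta-\phi_t)\big)$$

then satisfies $0\le\mu\le2^L$, $\int\mu=1$ and $\int\cos(m_t\theta-\phi_t)\mu=1/2$.

Since $a(\theta)a(\theta)^*$ is Toeplitz,

$$h(\theta):=a(\theta)^*Wa(\theta)=\frac1{NM}\sum_n\sum_{i\ne j}v_{in}\bar v_{jn}e^{-\mathrm i(i-j)\theta}.$$

The selected pairs contribute $h_1=\frac2{NM}\sum_tx_t\cos(m_t\theta-\phi_t)$, and $\int h_1\mu\ge L\ell/\log M$.

Condition on all moduli, the tie-breaking and the $2L$ selected entries. This fixes $\mu$ and $Q$, and leaves the other phases independent and uniform. Every term of $h-h_1$ is a multiple of a nontrivial character of those phases, and each character occurs in at most two terms. The conditional second moment of $(h-h_1)(\theta)$ is therefore at most $2Q$. By Jensen's inequality, the same holds for $\int(h-h_1)\mu$. Thus

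$$\int h\mu\ge(c_1-o_{\mathbb P}(1))\,\ell.$$

On the other hand, $W\preceq\lambda_K(W)I+W_+$, where $W_+$ is the positive part of $W-\lambda_K(W)I$. By (2), $\operatorname{Tr}W_+\le2K\|W\|\le2K\sqrt M\|f\|_2$. Hence

$$\int h\mu\le\lambda_K(W)+\frac{2^L}M\operatorname{Tr}W_+\le\lambda_K(W)+2KM^{-1/4}\|f\|_2.$$

With (13), we obtain $\lambda_K(W)\ge(c_1-o_{\mathbb P}(1))\ell$.

*Step 3: the leading eigenvectors do not peak at the sources.* Write $\tilde R-\hat\sigma^2I=W+B$, with $B=\pi_{\mathcal T}(APA^*)+X$. The first summand of $B$ has entries $O(1/M)$, so $\|B\|_\star\le C+\|X\|_\star=o_{\mathbb P}(\ell)$. By Weyl's inequality, $\lambda_K(W+B)\ge c_1\ell/2$ with probability tending to one.

Let $u$ be any unit eigenvector of $W+B$ with eigenvalue $\lambda\ge c_1\ell/2$. Fix an integer $q>1/\delta$. Iterating the eigenvalue equation gives

$$u=\lambda^{-q}W^qu+\sum_{j=0}^{q-1}\lambda^{-j-1}W^jBu.$$

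Expand $u$ in the basis $(a(\theta+2\pi l/M))_l$ in the first term, and use (2) in the others. We get

$$\frac{|a(\theta)^*u|}{[u]}\le\frac{\Lambda(\theta)}{\lambda^q}+\frac{\|B\|_\star}\lambda\sum_{j=0}^{q-1}\frac{\|W^ja(\theta)\|}{\lambda^j}.\tag{14}$$

By circularity, the law of $V$ is preserved by $v_{in}\mapsto e^{\mathrm i(i-1)\phi}v_{in}$. This operation translates the functions $f$, $\Lambda$ and $\|W^ja(\cdot)\|$ by $\phi$, and preserves $F$. The laws of $\Lambda(\theta)/F^q$ and $\|W^ja(\theta)\|/F^j$ therefore do not depend on $\theta$. Lemma 4 gives, for every $\theta$,

$$\mathbb E\frac{\Lambda(\theta)}{F^q}\le C\log M,\qquad \mathbb E\frac{\|W^ja(\theta)\|}{F^j}\le C.$$

By (13), along any deterministic sequence $\theta=\theta_M$, the right side of (14) is $O_{\mathbb P}(\log^{1-q\delta}M)+o_{\mathbb P}(1)=o_{\mathbb P}(1)$, uniformly in $u$.

Bernstein's inequality states that $\|g'\|_\infty\le M\|g\|_\infty$ for trigonometric polynomials of degree at most $M$ [17]. The left side of (14) is thus $M$-Lipschitz. Using finite nets, it tends to zero in probability uniformly on the intervals $|\theta-\theta_k|\le x/M$.

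Finally, if $u_1,\dots,u_K$ are the leading eigenvectors, then $1-\tilde\eta(\theta)=\sum_j|a(\theta)^*u_j|^2$ and $[u_j]^2\le\max_\theta(1-\tilde\eta(\theta))$. This proves (1). □

### C. The proof

*Power tails.* Take $\ell=r_\alpha\log M$, which diverges because $\alpha\le p_*$. Applying (3) with $p<\alpha$ close enough to $\alpha$ gives

$$\|X\|_\star=o_{\mathbb P}(r_\alpha).\tag{15}$$

This estimate holds for every $\alpha\in(1,2)$.

By (9), for any $t>0$, the expected number of summands of $Q$ exceeding $t^2b_\alpha^2$ is at most

$$C\sum_{l<M}Nl\,(tb_\alpha Nl)^{-\alpha}\log(2+tb_\alpha NM)\le Ct^{-\alpha}\log(2+t),$$

where we used $b_\alpha^\alpha=N^{1-\alpha}M^{2-\alpha}\log N$. For large $t_0$, no summand exceeds $t_0^2b_\alpha^2$ except with small probability. The sum of those below this level has expectation at most $Cb_\alpha^2\int_0^{t_0}t^{1-\alpha}\log(2+t)\,dt$, and the integral is finite. Hence $Q^{1/2}=O_{\mathbb P}(b_\alpha)$, and (11) holds with $\delta=1-1/\alpha$.

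Let $M^{1/\alpha}\xi$ and $M^{1/\alpha}\xi'$ be the largest moduli in two disjoint groups of $\lfloor M/2\rfloor$ entries of a column. Then $\mathbb P(\xi>y)\ge cy^{-\alpha}$ for $y\ge1$. By (10), $\mathbb P(\xi\xi'>N^{1/\alpha})\ge cN^{-1}\log N$. Since $NM\ell/\log M=(NM^2)^{1/\alpha}$, this proves (12), and Proposition 1 applies.

*The critical moment.* Let $p=p_*$, so that $r_p\asymp1$. For a sequence $M_j$, put $N_j=N(M_j)$ and

$$\pi_j=\Big(\frac{\log M_j}{N_jM_j^2}\Big)^{1/2},\qquad y_j=(2^j\pi_j)^{-1/p}.$$

Choose $M_j$ growing so fast that $\sum_j\pi_j<1$, $1<y_1<y_2<\cdots$ and $4^j\le\log\log M_j$. Let $v$ have an independent uniform phase, with $|v|=y_j$ with probability $\pi_j$, and $|v|=1$ otherwise. Then $\mathbb E|v|^p\le1+\sum_j2^{-j}<\infty$.

Along $M=M_j$, take

$$\ell=\frac{y_j^2\log M}{NM}=4^{-j/p}\,r_p\,(\log M)^{1-1/p}.$$

Eventually $\ell\ge\log^\delta M$, with $\delta=(1-1/p)/2$. By (3) and (4), $\|X\|_\star=o_{\mathbb P}(1)$ and $Q=O_{\mathbb P}(1)$, so (11) holds.

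Since $M\pi_j\to0$, a column contains exactly two entries of modulus $y_j$ with probability

$$\binom M2\pi_j^2(1-\pi_j)^{M-2}\sim\frac{\log M}{2N}.$$

This gives (12), and Proposition 1 completes the proof. □

## APPENDIX D: PROOF OF THEOREMS 4 AND 5

Write $T=T_k$. By (5), $\rho_k\asymp1$. The numbers $t_{ij}=MT_{ij}$ are bounded and $M^{-2}\sum_{i<j}|t_{ij}|^2\ge c$. Thus $M^{-2}\sum_{i<j}|t_{ij}|^\alpha\asymp1$, and $\omega_k\asymp1$.

### A. Finite variance

Theorem 1 gives $\sqrt N\|E\|^2=o_{\mathbb P}(1)$. By (6), it suffices to study

$$Z=\sqrt N\operatorname{Tr}((X+W)T)=\frac1{\sqrt N}\sum_n\big(v_n^*Tv_n+2\operatorname{Re}(h_n^*v_n)\big),$$

where $h_n=TAs_n$ and $s_n$ is the $n$-th column of $S$. By (5), the entries of $h_n$ are $O(\|s_n\|/\sqrt M)$. Because $T_{ii}=0$, the quadratic and linear terms are centered and uncorrelated. Using $\mathbb Ev^2=0$, we find

$$\operatorname{Var}Z=\sigma^4\|T\|_F^2+\frac{2\sigma^2}N\sum_n\|h_n\|^2=\|d_k\|^4\rho_k^2.$$

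Call $n$ exceptional if $\|s_n\|^2>\sqrt N$. Since $\sum_n\|s_n\|^2\le CN$, there are $O(\sqrt N)$ such indices. Their quadratic terms have total variance $O(N^{-1/2})$ and may be removed. The rest is a sum of independent centered terms $w\xi$ of two kinds:

- for each nonexceptional $n$, its whole summand, with $w=(1+\|s_n\|)/\sqrt N$;
- for each exceptional $n$ and each $i$, the linear term in $v_{in}$, with $w=\|s_n\|/\sqrt{NM}$.

We have $\sum w^2\le C$ and $\max w=O(N^{-1/4}+M^{-1/2})$.

The variables $\xi^2$ are uniformly integrable. To see this, replace every noise entry by its centered truncation $v^\tau=v\mathbf 1_{|v|\le\tau}-\mathbb E[v\mathbf 1_{|v|\le\tau}]$. In an off-diagonal bilinear form, the term $(i,j)$ can be correlated only with the term $(j,i)$. The replacement therefore changes each $\xi$ by at most $C(\mathbb E|v-v^\tau|^2)^{1/2}$ in $L^2$, which tends to zero as $\tau\to\infty$. For fixed $\tau$, Lemma 1 bounds the fourth moments of the truncated variables uniformly.

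Consequently, $\sum w^2\,\mathbb E[\xi^2\mathbf 1_{|w\xi|>x}]\to0$ for every $x>0$. Lindeberg's theorem proves Theorem 4. □

### B. Infinite variance

For $\alpha>p_*$, the sequence $r_\alpha$ decays as a power of $M$, and $r_\alpha\ge N^{-1/2}$. Theorem 1, with $p<\alpha$ close to $\alpha$, gives $\|E\|^2=o_{\mathbb P}(r_\alpha)$. By (2), (5) and (15), $\operatorname{Tr}(XT)=o_{\mathbb P}(r_\alpha)$. In view of (6), it remains to study

$$Z=\frac{\operatorname{Tr}(WT)}{b_\alpha}=\frac2\nu\sum_n\sum_{i<j}\operatorname{Re}(t_{ij}\bar v_{in}v_{jn}),\qquad \nu=(NM^2\log N)^{1/\alpha}.$$

*Negligible terms.* Suppose that events $\mathcal E_{ijn}$ depend only on the moduli and satisfy

$$\Psi(x):=\sum_n\sum_{i<j}\mathbb P\big(|v_{in}v_{jn}|>x\nu,\ \mathcal E_{ijn}\big)\le o(1)\,x^{-\alpha}(1+|\log x|)\tag{16}$$

uniformly for $0<x\le1$. Then the terms of $Z$ for which $\mathcal E_{ijn}$ occurs sum to $o_{\mathbb P}(1)$. Indeed, those with product above $\nu$ are absent with probability at least $1-\Psi(1)$. The others are centered and orthogonal by circularity, with total variance at most $C\int_0^1x\Psi(x)\,dx\to0$.

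Put $\tau=M^{1/\alpha}\log N$ and $\tau_+=(NM)^{1/\alpha}\log N$. With probability tending to one, no modulus exceeds $\tau_+$. We remove two classes of pairs.

1. Pairs whose smaller modulus is at most $\tau$ and whose larger modulus is at most $\tau_+$. Since $\tau\tau_+/\nu\le\log^2N$, (8) gives $\Psi(x)\le Cx^{-\alpha}(\log\log N+|\log x|)/\log N$.
2. Pairs whose column contains a third entry, outside the pair, of modulus above $\tau$. Independence and (9) give $\Psi(x)\le Cx^{-\alpha}M\,\mathbb P(|v|>\tau)\le Cx^{-\alpha}(\log N)^{-\alpha}$.

The union of these classes satisfies (16). Hence $Z=\sum_nZ_n+o_{\mathbb P}(1)$, where the $Z_n$ are i.i.d. and defined as follows. If exactly two entries of column $n$ have modulus above $\tau$, then $Z_n$ is the term of that pair. Otherwise $Z_n=0$.

*The characteristic function.* With $\zeta,\zeta'$ as in Lemma 5, define measures $m_M$ on $(0,\infty)$ by

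$$m_M(x,\infty)=NM^2\,\mathbb P(\zeta\zeta'>x\nu,\ \zeta>\tau,\ \zeta'>\tau).$$

Apply both directions of (10) to $\zeta/\tau$, with $w=(1+o(1))\kappa\tau^{-\alpha}$. Since $(\nu/\tau^2)^\alpha=N(\log N)^{1-2\alpha}$, we obtain, for each $x>0$,

$$m_M(x,\infty)=(1+o(1))\,\kappa^2x^{-\alpha}\,\frac{1+\alpha\log(x\nu/\tau^2)}{\log N}\longrightarrow\kappa^2x^{-\alpha}.$$

Moreover, (9) gives $m_M(x,\infty)\le Cx^{-\alpha}$ for $x\le1$.

The Bessel function $J_0(y)=\int e^{\mathrm iy\cos\theta}$ satisfies $0\le1-J_0(y)\le\min(2,y^2)$. For bounded $u\ge0$, the interval $(0,x_0]$ therefore contributes $O(x_0^{2-\alpha})$ to the integral below. On $(x_0,\infty)$, the measures converge weakly and the integrands are bounded and equicontinuous. Thus, uniformly for bounded $u$,

$$\int_0^\infty(1-J_0(2ux))\,m_M(dx)\longrightarrow\kappa^2\int_0^\infty(1-J_0(2ux))\,\alpha x^{-\alpha-1}dx=\kappa^2c_\alpha u^\alpha.$$

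The equality follows by integration by parts from Weber's integral $\int_0^\infty J_1(y)y^{-\alpha}dy=2^{-\alpha}c_\alpha$ [20, §13.24].

Averaging over the phases gives

$$N\big(1-\mathbb Ee^{\mathrm isZ_1}\big)=\frac{\mathbb P(|v|\le\tau)^{M-2}}{M^2}\sum_{i<j}\int_0^\infty\big(1-J_0(2|st_{ij}|x)\big)\,m_M(dx).$$

Since $M\,\mathbb P(|v|>\tau)\to0$, the right side equals $(|s|\,\|d_k\|^2\omega_k)^\alpha+o(1)$, uniformly for bounded $s$. Taking $N$-th powers shows that $Z/(\|d_k\|^2\omega_k)$ converges in law to $\mathcal S_\alpha$. This proves Theorem 5. □

### C. Proof of Corollary 1

Since $\beta<2$, Remark 1 gives $\epsilon_M=o(N^{-1/2})$. Both theorems apply, and $M|\Delta_k|\le C\|E_0\|_F\le C\epsilon_M$ is negligible on both scales.

Write $a=a(\theta_k)$ and $d=a'(\theta_k)/M-\mathrm i\frac{M-1}{2M}a$. Then $A^*A\to I$, $A^*d\to0$ and $\|d\|^2\to1/12$. All entries of $d_k-d$ and $g_k-a/\gamma_k$ are therefore $o(M^{-1/2})$, uniformly. The matrix $da^*+ad^*$ is already Toeplitz, so uniformly in $i,j$,

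$$T_{ij}=\frac{[da^*+ad^*]_{ij}}{2\gamma_k}+o(1/M)=\frac{\mathrm i\,(i-j)\,e^{\mathrm i(i-j)\theta_k}}{2\gamma_kM^2}+o(1/M).$$

It follows that $\|T\|_F^2=1/(24\gamma_k^2)+o(1)$, and that $TA=de_k^*/(2\gamma_k)+o(1)$ in norm. Hence $N^{-1}\|TAS\|_F^2=1/(48\gamma_k)+o(1)$, which gives $\rho_k^2$. The value of $\omega_k^\alpha$ follows from a Riemann sum and

$$\iint_{0<x<y<1}(y-x)^\alpha\,dx\,dy=\frac1{(\alpha+1)(\alpha+2)}.\qquad\square$$
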